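# Clique partitioning with value-monotone submodular cost: a short proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Megow showed that, for value-monotone submodular cost, an $\alpha$-approximate partition of a graph into cliques can be cut greedily into an $(\alpha+1)$-approximate partition into cliques of at most $B$ nodes. We give a short proof of this theorem in its full generality. Each node gets an explicit price. The prices pay for all additional cliques created by the cutting, and one averaging argument shows that a set of at most $B$ nodes is never priced above its cost.

*Keywords:* Partition into cliques, submodular functions, cardinality constraint, dual fitting

## 1. Introduction

We study clique partitions in which the size of the cliques is limited. An instance of the problem $\mathrm{PCliq}(G,f,B)$ consists of a graph $G=(V,E)$, a cost function $f\colon 2^V\to\mathbb{R}_{\ge 0}$ accessed through an oracle, and a positive integer $B$. A solution divides $V$ into cliques with at most $B$ nodes each, and the sum of their costs is to be minimized. We write $\mathrm{PCliq}(G,f,\infty)$ when the size limit is dropped.

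Without the limit, the problem is well understood on several graph classes. Gijswijt, Jost, and Queyranne [1] solve it exactly on interval and circular arc graphs for value-polymatroidal costs. With the limit, a natural method is to sort each class of an unrestricted solution and cut it into blocks of $B$ nodes. Bampis et al. [2] analyzed this method for bounded max-coloring of bipartite graphs. Correa and Megow [3, Theorem 7] proved that for clique partitioning it raises the approximation factor by at most one, on every graph and for every *value-monotone submodular* cost function.

The proof in [3], which is the only one we know of, goes through the problem on a complete graph. A first exchange procedure normalizes the sizes of the sets in an optimal solution of that problem. A second one turns this solution into the greedy partition. Finally, the additional blocks of the algorithm are sorted, and a count of nodes across all cliques compares the $k$th of them with the $k$th greedy set.

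**Our results.** We prove the theorem of Correa and Megow without any of these three steps. Sort the nodes by non-increasing cost, and let the *price* of a node be $1/B$ times the cost of the set of the next $B$ nodes. Every block other than the first of its clique is then paid for by the prices in the preceding block. It remains to check that a set of at most $B$ nodes costs at least its total price, and this follows by averaging the exchange axiom over the orderings of the set. No optimal solution has to be modified or characterized. The same prices also bound the loss by the fractional optimum.

The ingredients have classical origins. Certifying a lower bound by prices is dual fitting, as in Chvátal [4]. Bounding a block of a sorted list through its predecessor is familiar from linear grouping in bin packing [5]. The averaging is adapted from Hurwitz's proof of the inequality of arithmetic and geometric means [6], and the resulting inequality is a relative of Lorentz's rearrangement inequality [7]. What we add is the choice of prices and the use of residues modulo $B$, which lets Hurwitz's argument work for sets, where elements cannot be repeated. No result of these papers is assumed.

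**Outline.** Section 2 recalls the cost functions and proves the one elementary property that we need. Section 3 introduces the prices, and Section 4 derives the approximation guarantee.

## 2. Value-monotone submodular functions

### 2.1. Definition and examples

We abbreviate $X\cup\{u\}$ by $X+u$ and $f(\{u\})$ by $f(u)$, and we put $X+\emptyset=X$. Following [3], a non-negative submodular function $f$ with $f(\emptyset)=0$ is *value-monotone* if the following hold whenever $X,Y\subseteq V$ and $f(X)\ge f(Y)$.

- *Exchange.* If $u,v\notin X\cup Y$, and $f(u)\ge f(v)$ or $v=\emptyset$, then
$$f(X+u)+f(Y+v)\le f(X+v)+f(Y+u). \tag{E1}$$
- *Enlargement.* If $u\notin X\cup Y$, then
$$f(X+u)\ge f(Y+u). \tag{E2}$$

For non-negative node weights, examples are the largest weight in a set, and any non-decreasing concave function of its total weight that vanishes at zero [3].

### 2.2. Basic properties

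From now on $f$ is value-monotone submodular. Number the nodes $1,\dots,n$ so that $f(1)\ge\dots\ge f(n)$, with ties resolved in any way. We regard the integers above $n$ as *dummy nodes* that $f$ ignores, that is, $f(X):=f(X\cap V)$.

With this convention $f(v)$ is still non-increasing in $v$, and (E2) remains valid. So does (E1) for all $u\le v$ outside $X\cup Y$: if only $v$ is a dummy, it is the case $v=\emptyset$, and if both are, it is an identity.

**Proposition 1.** *Let $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$ be sets of $k$ positive integers each, with $x_r\le y_r$ for all $r$. Then $f(X)\ge f(Y)$.*

**Proof.** We may assume that both lists are increasing, because at least $r$ elements of $X$ are at most the $r$th smallest element of $Y$. Turn $Y$ into $X$ by replacing $y_r$ with $x_r$ for $r=1,\dots,k$. In step $r$, the set $Z=\{x_1,\dots,x_{r-1},y_{r+1},\dots,y_k\}$ of other elements contains neither $x_r$ nor $y_r$. Starting from $f(x_r)\ge f(y_r)$ and applying (E2) once for each element of $Z$, we get $f(Z+x_r)\ge f(Z+y_r)$. Hence no step lowers the cost. □

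## 3. Node prices

Define the *window* and the *price* of a node $v$ by
$$W(v)=\{v+1,\dots,v+B\},\qquad p(v)=\frac{f(W(v))}{B}\ge 0,$$
and let $p(S)=\sum_{v\in S}p(v)$.

**Lemma 2.** *Every set $S\subseteq V$ with $|S|\le B$ satisfies $p(S)\le f(S)$.*

**Proof.** Add dummies to $S$ until $|S|=B$, which changes neither side. For $j=1,\dots,B$, let $w_j(v)$ be the smallest integer greater than $v$ that is congruent to $j$ modulo $B$. Then $w_j$ is non-decreasing, and $W(v)=\{w_1(v),\dots,w_B(v)\}$.

Let $(s_1,\dots,s_B)$ be a uniformly random ordering of $S$. For $k=1,\dots,B$ put
$$H_k=\{w_j(s_1): j\le k\}\cup\{w_j(s_j): j>k\}.$$
This set has exactly one element in each residue class. As $w_j(s_j)>s_j$, Proposition 1 gives $f(H_1)\le f(S)$. At the other end we have $H_B=W(s_1)$, so $\mathbb{E}f(H_B)=p(S)$. It therefore suffices to show that $\mathbb{E}f(H_{k+1})\le\mathbb{E}f(H_k)$ for $1\le k<B$.

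Pair each ordering with the one obtained by transposing $s_1$ and $s_{k+1}$. Fix such a pair, let $a<b$ be the two transposed nodes, and put
$$X=\{w_1(a),\dots,w_k(a)\}\cup Z,\qquad u=w_{k+1}(a),$$
$$Y=\{w_1(b),\dots,w_k(b)\}\cup Z,\qquad v=w_{k+1}(b),$$
where $Z=\{w_j(s_j):j>k+1\}$ is the same for both orderings. We have $u\le v$, and $f(X)\ge f(Y)$ by Proposition 1. Moreover $u,v\notin X\cup Y$, since no element of $X\cup Y$ is congruent to $k+1$. Thus (E1) yields
$$f(X+u)+f(Y+v)\le f(X+v)+f(Y+u).$$
The left side is the sum of $f(H_{k+1})$ over the two orderings, and the right side is the sum of $f(H_k)$. Summing over all pairs completes the proof. □

## 4. General graphs

The following is Algorithm 2 of [3], with its greedy subroutine written out.

> **Algorithm 1:** Cutting cliques into blocks
>
> 1. Compute a solution $K_1,\dots,K_\ell$ of $\mathrm{PCliq}(G,f,\infty)$.
> 2. List each $K_i$ by non-increasing $f(v)$, breaking ties arbitrarily. Cut the list into consecutive blocks of $B$ nodes, of which only the last may be shorter.
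> 3. Return all blocks.

The blocks form a feasible solution, and Step 2 needs only sorting and $n$ oracle calls. Let $\mathrm{Alg}$ be the total cost of the blocks, and let $\mathrm{Opt}$ be the optimal value of $\mathrm{PCliq}(G,f,B)$.

**Theorem 3** (Correa and Megow [3]). *For every graph $G$, every bound $B$, and every value-monotone submodular function $f$,*
$$\mathrm{Alg}\le\sum_{i=1}^{\ell}f(K_i)+\mathrm{Opt}.$$
*In particular, if Step 1 uses an $\alpha$-approximation algorithm for $\mathrm{PCliq}(G,f,\infty)$, then Algorithm 1 is an $(\alpha+1)$-approximation for $\mathrm{PCliq}(G,f,B)$.*

**Proof.** Choose the numbering of Section 2.2 by merging the sorted lists of Step 2, so that the numbers increase along each list. The first block of $K_i$ costs at most $f(K_i)$, by Proposition 1 with the other nodes of $K_i$ replaced by dummies.

Any other block $T$ directly follows a block $P$ of exactly $B$ nodes in its list. Fill $T$ up to size $B$ with dummies. For each $v\in P$, all elements of $T$ exceed $v$, so the $r$th smallest is at least $v+r$. Proposition 1 gives $f(T)\le f(W(v))$, and averaging over $v\in P$ gives $f(T)\le p(P)$. Different blocks have disjoint predecessors, and therefore
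$$\mathrm{Alg}\le\sum_{i=1}^{\ell}f(K_i)+p(V). \tag{1}$$

Summing Lemma 2 over the cliques of an optimal solution shows that $p(V)\le\mathrm{Opt}$, which proves the first claim. Dropping the size limit cannot increase the optimum, so an $\alpha$-approximation in Step 1 has $\sum_i f(K_i)\le\alpha\,\mathrm{Opt}$. The second claim follows. □

The proof applies equally to fractional solutions. Let $\mathrm{Opt}^*\le\mathrm{Opt}$ be the minimum of $\sum_S x_Sf(S)$, where $S$ ranges over the cliques with at most $B$ nodes, subject to $x\ge0$ and $\sum_{S\ni v}x_S\ge1$ for all $v\in V$.

**Corollary 4.** *Under the assumptions of Theorem 3, $\mathrm{Alg}\le\sum_i f(K_i)+\mathrm{Opt}^*$.*

**Proof.** By Lemma 2, every feasible $x$ satisfies $p(V)\le\sum_S x_S\,p(S)\le\sum_S x_Sf(S)$. Now apply (1). □

## 5. Conclusion

For value-monotone submodular costs, the loss caused by a size limit is governed by an inequality about a single set of at most $B$ nodes. The optimality of the greedy partition on complete graphs [3, Theorem 6] is of independent interest, but the approximation guarantee does not need it.

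The exchange property enters our proof only in Lemma 2. For any class of costs that satisfies Proposition 1 and a relaxed inequality $p(S)\le\beta f(S)$ for $|S|\le B$, the argument of Section 4 gives the factor $\alpha+\beta$. It would be interesting to know which wider classes admit a constant $\beta$.
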